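# A Short Proof of the Regret Bound for Robust Pricing in Contextual Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Golrezaei, Javanmard and Mirrokni introduced the CORP policy for learning personalized reserve prices from strategic buyers in repeated contextual second-price auctions. With $N$ buyers, $d$ features and discount factor $\gamma$, their main theorem bounds its $T$-period regret by $O\big(Nd(\log(Td)\log T+\log^2T/\log^2(1/\gamma))\big)$. We give a short proof of the sharper bound $O\big(N(d+1/\log(1/\gamma))\log^2T\big)$ for the same policy. The proof uses no matrix concentration and no eigenvalue condition on the features. The original argument relies on two regularity properties of the likelihood that its theorem does not list. We assume weaker forms of both, and we show that the theorem is false if they are omitted.

## 1. Introduction

An ad exchange meets the same advertisers many times a day and learns its reserve prices from their behavior. An advertiser who understands this may distort his bids today in order to pay less tomorrow. Golrezaei, Javanmard and Mirrokni (2021), henceforth GJM, designed the Contextual Robust Pricing (CORP) policy for this environment. It refits a maximum likelihood estimator at doubling times and occasionally posts a random price. Their main theorem states that, when the noise distribution is known and buyers discount the future, the regret of CORP is

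$$O\Big(Nd\Big(\log(Td)\log T+\frac{\log^2T}{\log^2(1/\gamma)}\Big)\Big).\tag{1}$$

Their proof bounds the number of lies, the total shading and the total overbidding with high probability. It then controls the error in the preference vectors through the gradient and Hessian of the likelihood, and converts that error into revenue. It calls on a multiplicative Azuma inequality, the matrix Freedman inequality and concentration of sample covariance matrices. How much of this does the result need?

We show that three elementary observations suffice.

- **Only the end of an episode can be manipulated.** Outside a fixed window of $O(\log T/\log(1/\gamma))$ periods, bids are so close to truthful that Markov's inequality and a union bound exclude all lies.
- **Lost revenue is bounded by prediction error.** For every context and competing bid, the revenue lost by a wrong model is at most a constant times its squared error in the winning probability. The preference vectors therefore never have to be recovered.
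- **Maximum likelihood controls prediction error directly.** The classical square-root likelihood ratio argument needs no derivatives, and the manipulated window contributes one additive term.

One qualification is necessary. Under its printed hypotheses alone, the theorem of GJM is false (Example 5.1). Their proof also uses a slope bound and a curvature bound on the log-likelihood, neither of which follows from those hypotheses. We prove (1) under Assumption 2, which weakens these two conditions.

Section 2 discusses earlier work, and Section 3 sets up the model. Section 4 describes CORP and states the theorem. Section 5 examines Assumption 2, and Section 6 concludes. Appendices A–D contain the complete proof.

## 2. Related Work

*Contextual Pricing with Non-strategic Buyers:* Javanmard and Nazerzadeh (2019) analyze episodic maximum likelihood pricing through the parameter error, and GJM follow that route. The Lipschitz property of the optimal price, which we reprove, appears in both papers. For posted prices, Xu and Wang (2021) remove the eigenvalue condition by comparing regret with excess log-loss. Our second observation carries their idea over to auctions, where a rival's bid can make an observation uninformative.

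*Learning from Impatient Buyers:* The use of delay and discounting to limit manipulation goes back to Amin et al. (2013, 2014). Inequality (4) below and the quadratic cost of misreporting against a random price are due to GJM, and we derive both again. Haghtalab et al. (2022) observe that delayed feedback forces an approximate best response in each period. Ai et al. (2026) build such a delay into their policy through buffer periods. Our first observation applies this principle to the delay that CORP already has.

*Maximum Likelihood in Hellinger Distance:* The square-root likelihood ratio argument is standard; see Wong and Shen (1995) and Zhang (2006), and Agarwal et al. (2020) for adaptively collected data. We prove the version we need, which allows for a manipulated block of observations.

## 3. Model

We write $a\vee b=\max\{a,b\}$ and $a_+=a\vee0$, denote indicators by $\mathbb I(\cdot)$, and set $0\cdot\infty=0$.

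A firm offers one item per period to $N$ buyers. The feature vectors $x_t$ are i.i.d. from an unknown distribution $\mathcal D$ on the unit ball of $\mathbb R^d$. Buyer $i$ has an unknown preference vector $\beta_i$ with $\|\beta_i\|\le B_p$, and his valuation is

$$v_{it}=w_{it}+z_{it},\qquad w_{it}=\langle x_t,\beta_i\rangle .$$

The noise terms $z_{it}$ are i.i.d. and independent of the features. Their distribution function $F$ is known. Its density $f$ is continuous on $[-B_n,B_n]$ and zero elsewhere. Put $B=B_p+B_n$ and $f_{\max}=\max f$.

**Assumption 1 (Log-concavity).** Both $F$ and $1-F$ are log-concave.

GJM also require mean-zero noise, bounded bids and a positive definite matrix $\mathbb E[x_tx_t^{\mathsf T}]$. We need none of these.

### 3.1. Auctions with Personalized Reserves

Buyer $i$ has reserve $r_{it}\ge0$ and bids $b_{it}$. Let $b^+_{-it}$ and $v^+_{-it}$ be the highest bid and the highest valuation among the other buyers, both zero if $N=1$. In the lazy second-price auction, buyer $i$ faces the price

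$$m_{it}=b^+_{-it}\vee r_{it}.$$

If $b_{it}>m_{it}$, he wins ($q_{it}=1$) and pays $m_{it}$. If $b_{it}<m_{it}$, he loses ($q_{it}=0$). Ties may be broken in any way. The expected revenue in period $t$ is $\mathsf{rev}_t=\sum_i\mathbb E[q_{it}m_{it}]$.

### 3.2. Benchmark and Regret

A truthful buyer with $w_{it}=w$ who faces the price $y$ pays, on average,

$$\rho_w(y)=y\,(1-F(y-w)).$$

Let $g(w)\in[0,B]$ be the smallest nonnegative maximizer of $\rho_w$. The benchmark posts the reserves $g(w_{it})$ to truthful buyers, so it earns

$$\mathsf{rev}^\star_t=\sum_{i=1}^N\mathbb E\,\rho_{w_{it}}\big(v^+_{-it}\vee g(w_{it})\big).\tag{2}$$

This is at most $B$, because only one item is sold. The regret $\mathsf{Reg}(T)$ is the supremum of $\sum_{t\le T}(\mathsf{rev}^\star_t-\mathsf{rev}_t)$ over $\mathcal D$ and the preference vectors.

### 3.3. Strategic Buyers

Each buyer knows the firm's policy and maximizes $\sum_t\gamma^t\,\mathbb E[q_{it}(v_{it}-m_{it})]$, where $\gamma\in(0,1)$. His bid may depend on the past, on $x_t$, on his own valuation and on private randomness. When he bids, he sees neither his rivals' current valuations nor the firm's current randomization.

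## 4. The CORP Policy

Episode $k$ is the set $E_k=\{\ell_k,\dots,\ell_{k+1}-1\}$, where $\ell_k=2^{k-1}$. Under a candidate vector $\beta$, the likelihood of buyer $i$'s outcome in period $t$ is

$$\pi_{it}(\beta)=q_{it}\big(1-F(m_{it}-\langle x_t,\beta\rangle)\big)+(1-q_{it})\,F(m_{it}-\langle x_t,\beta\rangle).\tag{3}$$

> **CORP.** Set $\widehat\beta_{i1}=0$. For $k\ge2$, let $\widehat\beta_{ik}$ be any (measurably chosen) maximizer of $\prod_{t\in E_{k-1}}\pi_{it}(\beta)$ over $\|\beta\|\le B_p$. In each period $t\in E_k$:
>
> - *Exploration* ($\xi_t=0$, probability $1/\ell_k$). Offer the item to a uniformly chosen buyer at a price uniform on $(0,B)$. His $m_{it}$ is that price, and $m_{jt}=\infty$ for the others.
> - *Exploitation* ($\xi_t=1$, otherwise). Run the auction with $r_{it}=g(\langle x_t,\widehat\beta_{ik}\rangle)$.

By Section 3.3, $z_{it}$ is independent of the past, $x_t$, $\xi_t$ and $m_{it}$ taken together.

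Let $\tilde q_{it}=\mathbb I(v_{it}>m_{it})$ be the outcome of a truthful bid. Following GJM, we say that buyer $i$ *lies* in period $t$ if $q_{it}\ne\tilde q_{it}$. His immediate loss relative to a truthful bid is

$$D_{it}=(v_{it}-m_{it})_+-q_{it}(v_{it}-m_{it})=|v_{it}-m_{it}|\,\mathbb I(q_{it}\ne\tilde q_{it}).$$

Reserves do not respond to bids until the next episode. As in the analysis of GJM, a buyer also takes his rivals' bids in the current episode as given, while their reactions in later episodes are unrestricted. By bidding truthfully from period $\ell_k$ onward, he would gain $D_{it}$ in each $t\in E_k$ and give up at most $B$ in each later period. Hence

$$\sum_{t\in E_k}\gamma^t\,\mathbb E D_{it}\le\frac{B\gamma^{\ell_{k+1}}}{1-\gamma}.\tag{4}$$

This is the only consequence of utility maximization that we use.

### 4.1. Regret Bound

**Assumption 2 (Regular Likelihood).**

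(i) We have $0<F<1$ on a closed interval $J$ that contains $g(w)-w'$ for all $w,w'\in[-B_p,B_p]$.

(ii) There is a constant $\Lambda$ such that $\mathbb E[-\xi_t\log\pi_{it}(\beta_i)]\le\Lambda$ for all $i$ and $t$.

**Theorem 4.1 (Regret of CORP).** *Under Assumptions 1 and 2, for every $T\ge2$,*

$$\mathsf{Reg}(T)\le CN\Big(d+\frac{1+\Lambda}{\log(1/\gamma)}\Big)\log^2T,$$

*where $C$ depends only on $F$, $B_n$ and $B_p$.*

Since $1/\log(1/\gamma)\le1+1/\log^2(1/\gamma)$, the theorem implies (1). It also improves the cost of strategic behavior, which is now linear in $1/\log(1/\gamma)$ and free of $d$.

The proof is in Appendix A. We give up the revenue of the last few periods of each episode. Proposition A.1 shows that all other periods are nearly truthful, and Proposition A.2 bounds the revenue that the estimates lose against truthful buyers.

## 5. Regularity of the Likelihood

### 5.1. Comparison with the Original Conditions

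Regard $-\log\pi_{it}(\beta)$ as a function of $\langle x_t,\beta\rangle$. In bounding the gradient and Hessian, GJM take each such term to be finite, with second derivative at least $l_F>0$ for all admissible $\beta$ and absolute slope at most $u_F$ at $\beta_i$. Their final constant contains the factor $(u_F/l_F)^2$.

They define $u_F$ as a supremum over $[-B_n,B_n]$. That supremum is always infinite, because $\log F(-B_n)=-\infty$. The two bounds must therefore be read as conditions on the arguments that occur. Assumption 2 asks for less.

- *Curvature and part (i).* Outside the support of the noise, a log-likelihood term is constant or infinite. The curvature bound thus requires $0<F(m-\langle x,\beta\rangle)<1$ at every price $m$ that a buyer can face. Part (i) requires this only at the reserves. For uniform noise it holds whenever $B_n>3B_p$, since then $g(w)=(w+B_n)/2$.

- *Slope and part (ii).* By Assumption 1, $h=f/(1-F)$ is nondecreasing, so $-\log(1-F(s))=\int_{-B_n}^sh\le2B_nh(s)$. In the same way, $-\log F(s)\le2B_nf(s)/F(s)$. The slope bound therefore gives part (ii) with $\Lambda=2B_nu_F$.

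Part (ii) follows from part (i) if $N=1$, or if buyers are restricted to bids $b_{it}\le(v_{it})_+$. To see this, let $\kappa=\min_J\min\{F,1-F\}$ and consider an exploitation period. If the buyer loses, or wins at his reserve, then $\pi_{it}(\beta_i)\ge\kappa$. If he wins at a higher price without overbidding, then $\pi_{it}(\beta_i)\ge1-F(z_{it})$, which is uniform on $(0,1)$. So $\Lambda=1+\log(1/\kappa)$ works.

### 5.2. Failure without Regularity

**Example 5.1 (Assumption 1 Alone Does Not Suffice).** Let $N=d=1$ and $\beta_1=B_p=5$, with noise uniform on $[-1,1]$. Let $x_t=1$ with probability $1/4$, and $x_t=0$ otherwise. All printed hypotheses of GJM hold. They do not specify a choice among maximizers of the likelihood, and we take the one closest to zero. Here $g(w)=\max\{0,(w+1)/2,w-1\}$.

Consider the event that no exploration period before episode $k$ has $x_t=1$. Its probability is $\prod_{j<k}(1-1/(4\ell_j))^{\ell_j}\ge(3/4)^{k-1}$. On this event, $\widehat\beta_{1j}\le3$ for all $j\le k$, by induction. Indeed, an estimate of at most $3$ gives a price of at most $2$ at $x_t=1$, and then the likelihood is constant on $[3,5]$ whatever the buyer does.

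For $k\ge2$, each $t\in E_k$ therefore has probability at least $\frac18(3/4)^{k-1}$ that CORP charges at most $2$ while the benchmark earns $4$. Other outcomes cannot compensate. We always have $\rho_w(m)\le\rho_w(g(w))$, and a lie changes revenue by at most $B$. By Proposition A.1, which uses neither assumption, the expected number of lies is $O(\log^2T)$ for fixed $\gamma$. At $T=2^k-1$,

$$\mathsf{Reg}(T)\ge\tfrac14(3/2)^{k-1}-O(\log^2T)=\Omega(T^{0.58}).$$

This holds whether the buyer is truthful or utility-maximizing. $\square$

**Example 5.2 (One Lie per Episode).** Let $N=2$, $d=1$, $x_t=1$, $\beta_1=0$ and $\beta_2=B_p=1/4$, with the same noise. Part (i) holds. Both buyers are truthful, except that buyer 1 bids $B=5/4$ in the last period of each episode. Since $D_{it}\le2B$, inequality (4) holds for $\gamma\ge2/3$.

In each episode $k\ge2$, with probability at least $1/32$, this last bid wins at a price above $9/8$. His likelihood then vanishes for $\beta\le1/8$ and is almost surely positive at $\beta=1/4$. Every maximizer thus exceeds $1/8$, and his next reserve exceeds $9/16$ instead of being $1/2$. This costs a constant per period, so the regret is linear.

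We do not claim that this buyer maximizes utility. The example shows that neither (4) nor a bound on the number of lies can replace part (ii). $\square$

## 6. Conclusion

The guarantee for CORP follows from a fixed window for manipulation, a pointwise comparison of revenue with prediction error, and one likelihood ratio bound. With bounded noise, the likelihood can be flat or zero, so some regularity must be assumed. Remark C.1 gives a small change to the policy that removes part (ii) of Assumption 2.

---

## Appendix A. Proof of Theorem 4.1

Throughout, $C$ depends only on $F$, $B_n$ and $B_p$, and may change from line to line. Since $\mathsf{Reg}(T)\le BT$, we may assume that $N\le T$ and $1/\log(1/\gamma)\le T$. Set

$$L=\frac{6\log T}{\log(1/\gamma)}.$$

Call $t\in E_k$ *late* if $\ell_{k+1}-t\le L$, and *early* otherwise. Each episode has at most $L$ late periods. Write $\bar y$ for the point of $[0,B]$ nearest to $y$, and put $e_t=\max_j|\bar b_{jt}-\bar v_{jt}|$.

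**Proposition A.1 (Early Periods Are Nearly Truthful).** *For every buyer $i$ and every early period $t\le T$,*

$$\mathbb P(q_{it}\ne\tilde q_{it})\le C/T^2\qquad\text{and}\qquad\mathbb E e_t\le C/T.$$

We measure the cost of a wrong model by

$$\delta(w,w',y)=\big|\rho_w(y\vee g(w))-\rho_w(y\vee g(w'))\big|,\qquad R_i(\beta)=\mathbb E\,\delta\big(w_{it},\langle x_t,\beta\rangle,v^+_{-it}\big).$$

Both take values in $[0,B]$. The function $R_i$ is deterministic and does not depend on $t$.

**Proposition A.2 (Revenue Lost by the Estimates).** *If $\ell_{k+1}\le T$, then for every buyer $i$,*

$$\ell_k\,\mathbb E R_i(\widehat\beta_{i,k+1})\le C\big(d\log T+(1+\Lambda)L\big).$$

We also need two facts about a single auction.

**Lemma A.3 (Revenue and Prediction Error).** *Let $w,w',w''\in[-B_p,B_p]$ and $y,y'\in\mathbb R$.*

*(a) $|\rho_w(y\vee g(w'))-\rho_w(y'\vee g(w''))|\le C\big(|\bar y-\bar y'|+|w'-w''|\big)$.*

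*(b) If $m=y\vee g(w'')$, then $\delta(w,w',y)\le C\big(F(m-w)-F(m-w')\big)^2$.*

These statements are proved in Appendices B, C and D, respectively. Clipping commutes with maxima, so $|\bar y-\bar y'|\le e_t$ when $y=b^+_{-it}$ and $y'=v^+_{-it}$.

Let $t\le T$ be an early period of episode $k$. Because $\tilde q_{it}=1$ forces $m_{it}\le B$,

$$q_{it}m_{it}\ge\xi_t\tilde q_{it}m_{it}-B\,\mathbb I(q_{it}\ne\tilde q_{it}).$$

Integrate out $z_{it}$, and use Lemma A.3(a) to replace rival bids by rival valuations. This gives

$$\mathbb E[q_{it}m_{it}]\ge\mathbb E\,\rho_{w_{it}}\big(v^+_{-it}\vee g(\langle x_t,\widehat\beta_{ik}\rangle)\big)-\frac B{\ell_k}-C\,\mathbb Ee_t-B\,\mathbb P(q_{it}\ne\tilde q_{it}).$$

The estimate $\widehat\beta_{ik}$ is independent of the features and valuations of period $t$. By (2), Proposition A.1 and $\ell_k\le T$,

$$\mathsf{rev}^\star_t-\mathsf{rev}_t\le\sum_{i=1}^N\Big(\mathbb ER_i(\widehat\beta_{ik})+\frac C{\ell_k}\Big).$$

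The late periods of an episode cost at most $BL$ in total. By Proposition A.2 and $\ell_k=2\ell_{k-1}$, each episode $k\ge2$ thus costs at most $CN(d\log T+(1+\Lambda)L)$. The first episode costs at most $B$. At most $1+\log_2T$ episodes begin by time $T$, and the theorem follows. $\square$

## Appendix B. Proof of Proposition A.1

We have $\gamma^L=T^{-6}$ and $1/(1-\gamma)\le1+1/\log(1/\gamma)\le2T$. All terms of (4) are nonnegative. Keeping only that of the early period $t\in E_k$ gives

$$\mathbb ED_{it}\le\frac{B\gamma^L}{1-\gamma}\le2BT^{-5}.$$

A lie requires either $|v_{it}-m_{it}|\le T^{-2}$ or $D_{it}>T^{-2}$. The first event has probability at most $2f_{\max}T^{-2}$, since $z_{it}$ is independent of $(x_t,m_{it})$. The second has probability at most $2BT^{-3}$ by Markov's inequality. This proves the first claim.

With probability $1/(N\ell_k)$, independently of his bid and valuation, buyer $i$ is offered a price $m$ uniform on $(0,B)$. If $m$ falls strictly between $\bar b_{it}$ and $\bar v_{it}$, he lies and loses $|v_{it}-m|\ge|\bar v_{it}-m|$. Integrating over $m$ yields

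$$\mathbb ED_{it}\ge\frac{\mathbb E(\bar b_{it}-\bar v_{it})^2}{2BN\ell_k}.$$

Summing over the buyers, $\mathbb Ee_t^2\le4B^2N^2\ell_kT^{-5}\le4B^2T^{-2}$. Hence $\mathbb Ee_t\le2B/T$. $\square$

## Appendix C. Proof of Proposition A.2

Fix $i$ and $k$, and drop the index $i$ from $m_{it}$, $w_{it}$, $\tilde q_{it}$, $\pi_{it}$ and $R_i$. Write $\widehat\beta=\widehat\beta_{i,k+1}$, and let $A$ be the set of early periods of $E_k$. Let $\mathbb E_t$ denote expectation given everything before period $t$. Define the prediction error

$$\Delta_t(\beta)=\mathbb E_t\Big[\big(F(m_t-w_t)-F(m_t-\langle x_t,\beta\rangle)\big)^2\Big].$$

**From revenue to prediction error:** Fix $\beta$ with $\|\beta\|\le B_p$. The features and valuations of period $t$ are independent of the past, so the expectation defining $R(\beta)$ may be taken as $\mathbb E_t$. Apply Lemma A.3(a), and then use Lemma A.3(b) if $\xi_t=1$ and $\delta\le B$ if $\xi_t=0$:

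$$R(\beta)\le\mathbb E_t\,\delta\big(w_t,\langle x_t,\beta\rangle,b^+_{-it}\big)+C\,\mathbb E_te_t\le C\Delta_t(\beta)+\frac B{\ell_k}+C\,\mathbb E_te_t.$$

Summing over $A$, and using $R\le B$ for the late periods, we obtain

$$\ell_kR(\beta)\le C\sum_{t\in A}\Delta_t(\beta)+C\sum_{t\in A}\mathbb E_te_t+B(1+L).\tag{5}$$

**The square-root likelihood ratio:** Let $\tilde\pi_t$ be the likelihood (3) with the truthful outcome $\tilde q_t$ in place of the observed one. Almost surely $\tilde\pi_t(\beta_i)>0$, so we may define

$$Y_t(\beta)=\sqrt{\frac{\tilde\pi_t(\beta)+T^{-2}}{\tilde\pi_t(\beta_i)}},\qquad Z(\beta)=\prod_{t\in A}Y_t(\beta)\,e^{\Delta_t(\beta)/4}.$$

Condition on the past, $x_t$ and $m_t$. Put $a=F(m_t-w_t)$ and $a'=F(m_t-\langle x_t,\beta\rangle)$. Then $\tilde q_t=0$ with probability $a$, so the conditional mean of $Y_t(\beta)$ is at most $\sqrt{aa'}+\sqrt{(1-a)(1-a')}+2/T$. Moreover,

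$$1-\sqrt{aa'}-\sqrt{(1-a)(1-a')}=\frac{(\sqrt a-\sqrt{a'})^2+(\sqrt{1-a}-\sqrt{1-a'})^2}{2}\ge\frac{(a-a')^2}4.$$

Thus $\mathbb E_tY_t(\beta)\le\exp(2/T-\Delta_t(\beta)/4)$. Conditioning successively gives $\mathbb EZ(\beta)\le e^2$.

Let $\mathcal N$ be a maximal $\eta$-separated subset of the ball $\|\beta\|\le B_p$, where $\eta=1/(f_{\max}T^2)$. Comparing volumes shows that $|\mathcal N|\le(1+2B_p/\eta)^d$. Put $S=1+\sum_{\beta\in\mathcal N}Z(\beta)$. By Jensen's inequality,

$$\mathbb E\log S\le\log(1+e^2|\mathcal N|)\le Cd\log T.\tag{6}$$

**Using maximality:** Choose $\beta'\in\mathcal N$ within distance $\eta$ of $\widehat\beta$, so that $\tilde\pi_t(\beta')+T^{-2}\ge\tilde\pi_t(\widehat\beta)$. Let $\mathcal G$ be the event that buyer $i$ does not lie in $A$ and that no late period of $E_k$ is an exploration period. On $\mathcal G$,

$$\prod_{t\in A}Y_t(\beta')^2\ge\frac{\prod_{t\in E_k}\pi_t(\widehat\beta)}{\prod_{t\in A}\pi_t(\beta_i)}\ge\prod_{t\in E_k\setminus A}\pi_t(\beta_i).$$

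The first inequality uses $\pi_t\le1$, and the second holds because $\widehat\beta$ maximizes the likelihood. Since $Z(\beta')\le S$, taking logarithms gives

$$\mathbb I(\mathcal G)\sum_{t\in A}\Delta_t(\beta')\le4\log S-2\sum_{t\in E_k\setminus A}\xi_t\log\pi_t(\beta_i).$$

This also holds off $\mathcal G$, because the right side is nonnegative. By (6) and Assumption 2(ii), the right side has mean at most $Cd\log T+2\Lambda L$.

Inequality (5) holds almost surely for all points of the finite set $\mathcal N$ at once, so it holds at $\beta'$. Proposition A.1 gives $\sum_{t\in A}\mathbb Ee_t\le C$, and Lemma A.3(a) gives $|R(\widehat\beta)-R(\beta')|\le CT^{-2}$. Therefore

$$\ell_k\,\mathbb E[R(\widehat\beta)\,\mathbb I(\mathcal G)]\le C\big(d\log T+(1+\Lambda)L\big).$$

Finally, Proposition A.1 and a union bound give $\mathbb P(\mathcal G^c)\le C\ell_kT^{-2}+L/\ell_k$. The complement of $\mathcal G$ thus contributes at most $B\ell_k\mathbb P(\mathcal G^c)\le C(1+L)$. $\square$

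**Remark C.1.** Suppose the firm fits its estimates to the first half of the previous episode only. Then Theorem 4.1 holds without Assumption 2(ii), with $\Lambda$ replaced by $0$. If $\ell_k\ge2L+2$, that half is entirely early. The proof above then applies with $A$ equal to that half, with $\ell_k/2$ on the left of (5), and with no late terms. If $\ell_k<2L+2$, Proposition A.2 follows from $R\le B$.

## Appendix D. Proof of Lemma A.3

By Assumption 1, $h=f/(1-F)$ is nondecreasing and $f/F$ is nonincreasing.

**Part (a):** Since $g(w)-w\in J$, the first-order condition holds at $g(w)$:

$$g(w)\,h(g(w)-w)=1.$$

Let $w<w'$. If $g(w')<g(w)$, this product would be strictly smaller at $w'$ than at $w$. If $g(w')-w'>g(w)-w$, it would be strictly larger. Hence

$$0\le g(w')-g(w)\le w'-w.\tag{7}$$

The function $\rho_w$ is $(1+Bf_{\max})$-Lipschitz on $[0,\infty)$ and vanishes on $[B,\infty)$. In particular, $\rho_w(y\vee r)=\rho_w(\bar y\vee r)$ for $r\ge0$. Together with (7), this proves (a).

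**Part (b):** The density is positive on $J$. Otherwise $f/F$ would vanish from some $s\in J$ onward, forcing $F(s)=1$. So $f_{\min}=\min_Jf>0$. For $s<s'$ in $J$, the two monotonicity properties give

$$\frac{1-F(s')}{1-F(s)}\le\frac{f(s')}{f(s)}\le\frac{F(s')}{F(s)}.$$

Both outer ratios are within $C(s'-s)$ of $1$, so $f$ is Lipschitz on $J$.

Let $I=[g(-B_p),g(B_p)]$. For $r\in I$, both $r-w$ and $r-w'$ lie in $J$. Thus $\rho_w'(r)=1-F(r-w)-rf(r-w)$ is $C$-Lipschitz on $I$, and it vanishes at $g(w)$.

If $y\ge g(w)\vee g(w')$, neither reserve binds and $\delta(w,w',y)=0$.

Otherwise, $y\vee g(w)$ and $y\vee g(w')$ both lie between $g(w)$ and $g(w')$. By (7), that interval has length at most $|w-w'|$, and $|\rho_w'|\le C|w-w'|$ on it. Hence $\delta(w,w',y)\le C(w-w')^2$. In this case $m=y\vee g(w'')$ also lies in $I$, so

$$|F(m-w)-F(m-w')|\ge f_{\min}|w-w'|.$$

Combining the last two bounds proves (b). $\square$
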